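# Online Local Learning by Local Updates: Lower Bounds for Rating Systems

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Many practical methods for making local predictions also do their computation locally. A chess federation keeps one rating per player, and a game changes only the ratings of the two who played. A recommender trained by stochastic gradient descent keeps one vector per user and one per film, and a review changes two of them. We call any learner of this shape a *rating system*. How well can one do, if its update rule may be arbitrary?

Christiano (2014b) asked whether an efficient learner with $n$ items, $k$ labels and $r$ items per round can achieve regret $\mathcal O(\sqrt{n\log(k)T})$ for $r=2$, or regret $o(\sqrt{n^{r/2}T})$ for some $r$. We prove lower bounds for both questions against all rating systems with polylogarithmically many bits per item, using no hardness assumption. For $r=2$ and large $k\le n^{1/2-\varepsilon}$, the regret is linear for $\Omega(nk)$ rounds. For $r=3$ and $k=2$, it is linear for $n^{3/2}/\mathrm{polylog}(n)$ rounds.

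These bounds hold even if an all-powerful coordinator sends a hint of polylogarithmic length before every round. With such a coordinator, we determine the learning time of our hard distribution up to logarithmic factors, for every fixed $r$. We also consider unlimited storage with no coordinator. There, for $r=2$, constant $k$ and $T\ge n\log_2 n$, the optimal regret is $\Theta(\sqrt{n\log(n)T})$. None of these lower bounds is claimed for general polynomial-time learners.

## 2. Problem statement and results

There are $n$ items $\mathcal U$ and $k\ge2$ labels $\mathcal L$. In round $t=0,1,\dots$ the learner labels a set $X^t$ of $r$ items. It is then paid according to a function $p^t$ of those labels, with values in $[-1,1]$. Regret is measured against the best fixed $\ell:\mathcal U\to\mathcal L$. We fix $r\ge2$, and implicit constants depend only on $r$.

An *$s$-bit rating system* keeps a record $R_t(u)\in\{0,1\}^s$ for each item $u$, initially zero. Each round proceeds as follows:

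- A coordinator, who knows the entire history, posts a message $\mu_t\in\{0,1\}^s$.
- Nature presents $X^t$. The prediction is a function of $t$, $\mu_t$, $X^t$ and the records of the items in $X^t$.
- Nature reveals $p^t$. Those $r$ records are rewritten as a function of the same data and $p^t$.

All of these functions are arbitrary and may use an unlimited shared random string. The message can, for example, hold $s$ bits of shared model parameters trained by any method. The system is *uncoordinated* if there are no messages.

Our hard distribution is a planted constraint satisfaction problem. Let $k=2^b$ and $\mathcal L=\mathbb F_2^b$. A *mask* is a nonzero $a\in\mathbb F_2^b$, and we write $\chi_a(z)=(-1)^{\langle a,z\rangle}$. In the *planted game*, nature first draws a uniformly random labeling $\ell$. In each round it draws uniformly random distinct items $u_1,\dots,u_r$ and independent uniform masks $a_1,\dots,a_r$. The payoff for labels $z_1,\dots,z_r$ is

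$$p^t(z)=y\prod_{i}\chi_{a_i}(z_i),\qquad\text{where}\quad y=\prod_i\chi_{a_i}(\ell(u_i)).$$

Thus $\ell$ earns $1$ in every round. Define

$$\sigma=s+\lceil\log_2(nk)\rceil,\qquad N=\frac n\sigma,\qquad \Lambda=\min\left\{(kN^{r-2})^{\frac1{r-1}},\ N^{\frac{r-1}{r}}\right\}.$$

**Theorem 1** *There is $c=c(r)>0$ such that the following holds for every $\delta>0$ whenever $\Lambda\ge\Lambda_0(r,\delta)$. In the planted game, every $s$-bit rating system has expected payoff at most $\delta$ in each round $t\le cn\Lambda$. Hence its expected regret is at least $(1-\delta)T$ for all $T\le cn\Lambda$. This remains true if the coordinator is told $\ell$.*

**Theorem 2** *If $s\ge\log_2^2(nk)$ and $\Lambda\ge\Lambda_0(r)$, some $s$-bit rating system has expected regret $\mathcal O(n\Lambda\log^2(nk))$ in the planted game, for every $T$.*

By Theorem 1, a guarantee of the form $\sqrt{CT}$ requires $C=\Omega(n\Lambda)$. For uncoordinated systems we also obtain regret $\Omega(\sqrt{n\Lambda T})$ at every horizon $T\ge n\Lambda$ (Corollary 8). Both lower bounds extend to other values of $k$ by mapping $\mathcal L$ onto $\mathbb F_2^{\lfloor\log_2k\rfloor}$. The two open problems correspond to the following cases.

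- For $r=2$ we have $\Lambda=\min\{k,\sqrt N\}$. So $C=\Omega(nk)$ for $\Lambda_0\le k\le\sqrt N$, although $C=\mathcal O(n\log k)$ is possible without restrictions on the learner.
- For $r\ge3$ and $k=2$ we have $\Lambda=\Theta(N^{1-1/(r-1)})$. At $r=3$ this gives $C=\Omega(n^{3/2}/\sqrt{s+\log n})$. For $r\ge4$ the bound is below $n^{r/2}$, and Theorem 2 shows that this game cannot give substantially more against coordinated systems.

Our last result shows that, given enough storage, local updates can nearly match semidefinite programming. It also shows that they cannot match it exactly.

**Theorem 3** *Let $r=2$, and consider uncoordinated rating systems with records of unlimited size. For every $T$, one such system has regret at most $\sqrt{nkT\ln(nk)}$ against every behavior of nature. If $T\ge n\log_2n$, every such system has worst-case expected regret $\Omega(\sqrt{n\log(n)T})$.*

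We do not know whether this upper bound can be attained with records small enough for Theorem 1 to apply.

## 3. Existing work and restricted learners

For $r=2$ and constant $k$, Hazan et al. (2012) obtained regret $\mathcal O(\sqrt{n\log(n)T})$, and Christiano (2014a) removed the logarithm. Theorem 3 shows that the first rate can be achieved by uncoordinated local updates and the second cannot.

Awasthi et al. (2015) achieved $\mathcal O(\sqrt{nkT})$ in polynomial time. Assuming that planted clique is hard, they ruled out polynomial-time regret $\sqrt{nk^{1-\varepsilon}T}$. For rating systems with $k\le\sqrt N$, Theorem 1 removes both the assumption and the $\varepsilon$. For $r>2$, the threshold $n^{r/2}$ is supported by lower bounds for semidefinite hierarchies [Christiano (2014b); Kothari et al. (2017)] and statistical algorithms [Feldman et al. (2013)]. A rating system need not belong to either class.

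The closest unconditional results restrict total memory. At constant arity, Garg et al. (2020) treat planted XOR for learners with $n^{1-\Omega(1)}$ bits in all. Dudeja and Hsu (2024) and Garg et al. (2026) prove memory trade-offs for tensor PCA and other planted problems. The obstruction in Theorem 1 is not total memory. The coordinator's memory is unlimited, and for $r=2$, $k\approx n^{1/4}$ and $s\approx n^{1/3}$ the records alone could hold the whole transcript.

Other lower bounds concern a constant number of iterations of a first-order method [Celentano et al. (2020)], or the particular dynamics of stochastic gradient descent [Ben Arous et al. (2021)]. We allow polynomially many arbitrary updates per item, so a record can depend on every other item many times over. Our model is related to population protocols [Angluin et al. (2006)] and to temporal feedback graphs [Gatmiry and Schneider (2024)].

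The value of $\Lambda$ has a simple heuristic explanation. Suppose a fraction $\alpha$ of the signs $\chi_a(\ell(u))$ can be read from the corresponding records. In $n$ rounds the coordinator can raise $\alpha$ by about $1/N$, and the constraints can raise it by about $\alpha^{r-1}/k+\alpha^r$. At this rate $\alpha$ stays small for about $n\Lambda$ rounds.

The difficulty is that records may hold information in an encoded form which only later becomes readable. We therefore allow a decoder a limited amount of advice about the whole run. We then move a successful decoder backwards in time, paying for only $\mathcal O(1)$ sampled interactions per $n$ rounds.

Several ingredients are borrowed. Lemma 4 is a mean-square version of the sampling proof of the XOR lemma [Levin (1987)]. Paying for variance with the curvature of the square loss is an idea from aggregation [Audibert (2007); Liang et al. (2015)]. Lemma 6 is a standard exponential martingale bound, as in Freedman (1975). The algorithm in Theorem 3 divides the matrix entropy used by Hazan et al. (2012) among the items, and its update resembles pairwise equalizing [Lu et al. (2011)].

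## 4. Appendix

### 4.1. Predictors with advice

In Sections 4.1–4.3 we assume that $\Lambda$ is large. Since $\Lambda\le N\le n$, so is $n$, and only rounds $t\le n^2$ matter. Fix the shared random string, so that the learner is deterministic. We regard its update rule as a function of $t$, $\mu_t$, the $r$ triples $(u_i,a_i,R_t(u_i))$ and $y$. We extend the update and prediction rules arbitrarily to tuples with repeated items.

Fix a universal prefix-free programming language. Programs are given $n,k,s$ and the finite tables of the two rules, but nothing about the run. The *cost* of a finite object is the length of its shortest program divided by $\sigma$. All functions to which we assign a cost are rational-valued. We use two facts:

- Fewer than $2^{j\sigma+1}$ objects have cost at most $j$.
- Applying a fixed computable operation with $m\ge1$ parameters to an object raises its cost by $\mathcal O(m)$. A parameter may be an item, mask, record, message or sign, or an integer of absolute value at most $(nk)^2$.

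A *point* is a pair $\xi=(u,a)$ of an item and a mask. Its *sign* is $x(\xi)=\chi_a(\ell(u))$. Its *view* at the start of round $t$ is $v_t(\xi)=(u,a,R_t(u))$. For a function $h$ on $q$-tuples of possible views, define

$$\langle h\rangle_t=\mathbb E\left[x(\xi_1)\cdots x(\xi_q)\,h(v_t(\xi_1),\dots,v_t(\xi_q))\right],\qquad \|h\|_t^2=\mathbb E\left[h(v_t(\xi_1),\dots,v_t(\xi_q))^2\right].$$

Here the run is fixed and the $\xi_i$ are independent uniform points. Let $\beta_{q,t}(j)\in[0,1]$ be the least $\beta\ge0$ such that $\langle h\rangle_t^2\le\beta\|h\|_t^2$ for all such $h$ of cost at most $j$.

A *predictor* is a function $f$ of one view with values in $[-1,1]$. Its *score* is

$$S_t(f)=2\langle f\rangle_t-\|f\|_t^2=1-\mathbb E\left[(x(\xi)-f(v_t(\xi)))^2\right]\le1.$$

**Lemma 4** *There is a constant $C$ with the following property. Let $\alpha\ge1/n$, and suppose that every predictor of cost at most $j+C/\alpha$ has score less than $\alpha$ at time $t$. Then $\beta_{q,t}(j)\le(3\alpha)^q$ for $1\le q\le r$.*

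**Proof** We may assume $\alpha\le1$, and we omit $t$ from the notation.

Suppose that a function $h$ of one view has $\langle h\rangle^2>\frac43\alpha\|h\|^2$. By naming one view and one sign, we can normalize $h$ so that $\max_\xi|h(v(\xi))|=1$ and $\langle h\rangle>0$. Then $1/(nk)\le\|h\|^2\le1$, so $\lambda^*=\langle h\rangle/\|h\|^2$ lies between $n^{-1/2}$ and $\sqrt{nk}$.

Choose a power of two $\lambda\in[\lambda^*/2,\lambda^*]$ and clip $\lambda h$ to $[-1,1]$. Clipping cannot increase the squared error. The resulting predictor therefore has score at least

$$2\lambda\langle h\rangle-\lambda^2\|h\|^2\ge\tfrac34\langle h\rangle^2/\|h\|^2>\alpha,$$

and it costs $\mathcal O(1)$ more than $h$. Hence $\beta_1(j')\le\frac43\alpha$ whenever $j'+\mathcal O(1)\le j+C/\alpha$.

Now let $h$ be a function of $q\ge2$ views, of cost at most $j'$. Sample $m=\lceil1/\alpha\rceil$ independent uniform points $\zeta_1,\dots,\zeta_m$. For a tuple $w$ of $q-1$ views, put

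$$h_\zeta(w)=\frac1m\sum_{l=1}^m x(\zeta_l)\,h(w,v(\zeta_l)).$$

Each $h_\zeta$ has cost at most $j'+\mathcal O(m)$, and $\mathbb E_\zeta\langle h_\zeta\rangle=\langle h\rangle$. For each $w$,

$$\mathbb E_\zeta\, h_\zeta(w)^2\le\langle h(w,\cdot)\rangle^2+\frac{\|h(w,\cdot)\|^2}m\le\big(\beta_1(j'+\mathcal O(1))+\alpha\big)\|h(w,\cdot)\|^2.$$

Since $\langle h\rangle^2\le\mathbb E_\zeta\langle h_\zeta\rangle^2$, we obtain

$$\beta_q(j')\le\beta_{q-1}(j'+\mathcal O(m))\,\big(\beta_1(j'+\mathcal O(1))+\alpha\big).$$

Applying this $q-1$ times proves the lemma. ■

### 4.2. The effect of one round

Let $Z_t(f)=n(S_{t+1}(f)-S_t(f))$ and $\theta=1/(64r)$. Only $r$ records change in a round, so $|Z_t(f)|\le4r$. Write $\mathbb E_t$ for expectation over nature's draw in round $t$, given $\ell$, the earlier rounds and $\mu_t$. For each fixed predictor $f$, put

$$V_t(f)=\mathbb E_t\left[Z_t(f)+\theta Z_t(f)^2\right].$$

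A random *context* $\omega$ for round $t$ consists of $t$, $\mu_t$, a uniform position $i\in\{1,\dots,r\}$, a uniform mask $a_i$, and the views at time $t$ of independent uniform points in the other $r-1$ positions.

Given $\omega$ and a possible view $(u,a',R)$, place $(u,a_i,R)$ in position $i$. Let $R^\pm$ be the record that the update rule then assigns to this position when $y=\pm1$. Define

$$g(u,a',R)=\frac{f(u,a',R^+)+f(u,a',R^-)}2,\qquad h(u,a',R)=\frac{f(u,a',R^+)-f(u,a',R^-)}2,$$

and let $f^\omega=(f+g)/2$. This is a predictor. It simulates the same interaction for every item, and it can be computed from $f$ and $\omega$ without knowing $\ell$.

**Lemma 5** *For every predictor $f$, with $j=\mathrm{cost}(f)+\mathcal O(1)$,*

$$V_t(f)\le2r\,\mathbb E_\omega\left[S_t(f^\omega)-S_t(f)\right]+\mathcal O\left(\beta_{r,t}(j)+\frac{\beta_{r-1,t}(j)}k+\frac1n\right).$$

**Proof** Nature's draw determines a context for each position $i$. Let $a'$ be a uniform mask. In the $i$th summand below, $x$ means $x(u_i,a')$, and $f,g,h,f^\omega$ are evaluated at $v_t(u_i,a')$. The round changes the value of the predictor from $f$ to $g+yh$, so

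$$Z_t(f)=\sum_i\mathbb E_{a'}\left[(x-f)^2-(x-g-yh)^2\right].$$

Each difference of squares is at most $4|g-f+yh|$ in absolute value. By Cauchy–Schwarz,

$$\theta Z_t(f)^2\le\tfrac12\sum_i\mathbb E_{a'}\left[(g-f)^2+h^2\right].$$

The parallelogram law gives $(x-f)^2-(x-g)^2+\frac12(g-f)^2=2(x-f)^2-2(x-f^\omega)^2$. Therefore

$$Z_t(f)+\theta Z_t(f)^2\le\sum_i\mathbb E_{a'}\left[2(x-f)^2-2(x-f^\omega)^2+2yh(x-g)-\tfrac12h^2\right].$$

The right side is bounded, and it is defined even if items repeat. At an error of $\mathcal O(1/n)$, we may therefore average it over independent uniform points $(u_l,a_l)$. The first two terms then contribute exactly $2r\,\mathbb E_\omega[S_t(f^\omega)-S_t(f)]$.

For the other terms fix $i$, and write $H^2=\mathbb E[h^2]$ and $\beta_q=\beta_{q,t}(j)$. We bound three expectations, using Cauchy–Schwarz to average over the variables held fixed.

1. For fixed $a'$, the product $gh$ is a function of the $r$ views $v_t(u_l,a_l)$, of cost at most $j$. Since $|g|\le1$, we get $|\mathbb E[ygh]|\le\sqrt{\beta_r}\,H$.
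2. Fix $a_i$. If $a'\ne a_i$, then $x(u_i,a_i)\,x(u_i,a')=x(u_i,a_i+a')$. The map $a'\mapsto a_i+a'$ permutes the masks other than $a_i$. Regard $h$ as a function of $r$ views whose $i$th point is $(u_i,a_i+a')$, and set it to zero when that point has mask $a_i$. This function has cost at most $j$, so $|\mathbb E[yxh\,\mathbf 1_{a'\ne a_i}]|\le\sqrt{\beta_r}\,H$.
3. The event $a'=a_i$ has probability $1/(k-1)$. On this event, $yx$ is the product of the other $r-1$ signs. For fixed $(u_i,a_i)$, $h$ is then a function of the other $r-1$ views, of cost at most $j$. So $|\mathbb E[yxh\,\mathbf 1_{a'=a_i}]|\le\sqrt{\beta_{r-1}/(k-1)}\,H$.

Put $B=2\sqrt{\beta_r}+\sqrt{\beta_{r-1}/(k-1)}$. For each $i$, the remaining terms contribute at most $2BH-H^2/2\le2B^2$. ■

We will choose predictors after seeing the whole run, so we need a bound that holds for all cheap choices at once.

**Lemma 6** *Let $j\ge1$. With probability at least $1-1/n$, both of the following hold.*

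1. *Every predictor $f$ of cost at most $j$ has $S_0(f)\le3j/(\theta N)$.*
2. *Every list $(t_0,t_1,f_{t_0+1},\dots,f_{t_1})$ of two times and a sequence of predictors, of cost at most $j$, satisfies*

$$\frac1n\sum_{\tau=t_0}^{t_1-1}\big(Z_\tau(f_{\tau+1})-V_\tau(f_{\tau+1})\big)\le\frac{3j}{\theta N}.$$

**Proof** We use $e^w\le1+w+w^2$ for $|w|\le1$. For a fixed list, this shows that $\exp(\theta\sum_\tau(Z_\tau-V_\tau))$ is a supermartingale. So the list violates (2) with probability at most $e^{-3j\sigma}$.

For a fixed predictor, $nS_0(f)=\sum_uW_u$, where $W_u$ is the average of $2xf-f^2$ over the points $(u,a)$. The views at time $0$ do not depend on $\ell$. Hence the $W_u$ are independent, with $\mathbb E[W_u]=-\mathbb E_a[f^2]$ and $W_u^2\le9\,\mathbb E_a[f^2]$. It follows that $\mathbb E[e^{\theta W_u}]\le1$, so $f$ violates (1) with probability at most $e^{-3j\sigma}$.

The total failure probability is at most $2^{j\sigma+2}e^{-3j\sigma}\le1/n$. ■

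### 4.3. Lower bounds for rating systems

Let $D(\alpha)=\min\{\alpha^{1-r},k\alpha^{2-r}\}$. This function is nonincreasing and satisfies $D(\alpha/2)\le2^rD(\alpha)$. The definition of $\Lambda$ gives $D(\Lambda/N)\ge\Lambda$. If $\alpha\le1$ and $D(\alpha)<\Lambda$, then

$$\alpha>\Lambda/N,\qquad D(\alpha)\ge1/\alpha,\qquad D(2\alpha)\le D(\alpha)/2.\tag{1}$$

For $r\ge3$ the last two inequalities are immediate. For $r=2$ they hold because $D(\alpha)<\Lambda\le k$ forces $D(\alpha)=1/\alpha$.

A *witness* is a triple $(t,f,\alpha)$ in which $t\le n^2$, $\alpha\in\{1,\frac12,\frac14,\dots\}$, and $f$ is a predictor with $S_t(f)\ge\alpha$. Its *weight* is

$$\mathrm{cost}(f)+K_1D(\alpha)+K_2\,t/n.$$

**Lemma 7** *There are constants $K_1,K_2\ge1$ and $0<c_0<1$ such that, with probability at least $1-1/n$, no witness has weight at most $c_0\Lambda$.*

**Proof** Take $c_0=\theta/24$, and fix a run satisfying Lemma 6 with $j=c_0\Lambda$. By (1), only finitely many witnesses have weight at most $c_0\Lambda$. Suppose there is one, and let $(t,f,\alpha)$ have the least weight. Write $D=D(\alpha)$. By (1), the bound $3j/(\theta N)$ in Lemma 6 is at most $\alpha/8$.

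Minimality and (1) imply the following statement.

$$\text{At each time }\tau\le t,\text{ every predictor of cost below }\mathrm{cost}(f)+K_1D/2\text{ has score below }2\alpha.\tag{2}$$

*Moving backwards.* Let $\gamma>0$ be a small constant. Put $L=\lceil\gamma nD\rceil\le2\gamma nD$ and $t_0=\max\{0,t-L\}$. Keeping the run fixed, we generate random predictors $f_t=f,f_{t-1},f_{t-2},\dots$ as follows. With probability $2r/n$ we *jump*: we draw a fresh context $\omega$ for round $\tau$ and set $f_\tau=f_{\tau+1}^\omega$. Otherwise we set $f_\tau=f_{\tau+1}$. We stop on reaching $t_0$ or on making $\lceil10D\rceil$ jumps, whichever happens first. Let $\tau^*$ be the final index.

The sequence is determined by $f$, its two endpoints and the contexts of its jumps. So the whole sequence, and each of its members, has cost at most $\mathrm{cost}(f)+C_0D$, where $C_0$ depends only on $r$.

Since $D\ge1/\alpha\ge1$, we can choose $K_1$, depending only on $r$, so large that two things hold. First, the cost of the sequence is at most the weight of the witness, so Lemma 6 applies to it. Second, (2) allows us to apply Lemma 4, with $2\alpha$ in place of $\alpha$, to the error term in Lemma 5 for each $V_\tau(f_{\tau+1})$. That error is then

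$$\mathcal O\left(\alpha^r+\alpha^{r-1}/k+1/n\right)\le C_1\alpha/D,$$

where we used $\alpha/D>1/N\ge1/n$. The constant $C_1$ depends only on $r$. Now fix $\gamma=\min\{1/(16C_1),1/(8r)\}$, so that $(L/n)\,C_1\alpha/D\le\alpha/8$.

*The score survives.* By telescoping,

$$S_t(f)-S_{\tau^*}(f_{\tau^*})=\sum_{\tau=\tau^*}^{t-1}\left(\frac{Z_\tau(f_{\tau+1})}n-\big[S_\tau(f_\tau)-S_\tau(f_{\tau+1})\big]\right).$$

By Lemmas 6 and 5, this is at most

$$\frac\alpha4+\sum_{\tau=\tau^*}^{t-1}\left(\frac{2r}n\,\mathbb E_\omega\big[S_\tau(f_{\tau+1}^\omega)-S_\tau(f_{\tau+1})\big]-\big[S_\tau(f_\tau)-S_\tau(f_{\tau+1})\big]\right).$$

Each summand has mean zero given the preceding steps of the backward process. Those steps also determine whether the summand is present. Averaging over the backward process therefore gives $\mathbb E[S_{\tau^*}(f_{\tau^*})]\ge3\alpha/4$.

The probability of making $\lceil10D\rceil$ jumps is at most

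$$e^{-10D}\left(1+\frac{2r(e-1)}n\right)^L\le e^{-9D}\le\frac\alpha9.$$

Scores are at most $1$, and $\alpha/2+\alpha/9<3\alpha/4$. So some outcome has $\tau^*=t_0$ and $S_{t_0}(f_{t_0})\ge\alpha/2$.

*A lighter witness.* If $t_0=0$, this contradicts the first part of Lemma 6. Otherwise $(t-L,f_{t_0},\alpha/2)$ is a witness. Its weight minus that of $(t,f,\alpha)$ is at most $(C_0+2^rK_1-\gamma K_2)D$. This is negative for a large enough constant $K_2$, contradicting minimality. ■

**Proof of Theorem 1** Take $c=c_0/(2K_2)$, and let $\alpha\le1$ be the largest power of two with $3\alpha\le\delta/2$. Fix $t\le cn\Lambda$.

The learner's payoff in round $t$ is $y\,h(v_t(u_1,a_1),\dots,v_t(u_r,a_r))$, where $h=\prod_i\chi_{a_i}(z_i)$ and $z$ is its prediction. The function $h$ takes values $\pm1$ and is specified by $t$ and $\mu_t$. So it has cost $\mathcal O(1)$.

A predictor of cost $\mathcal O(1/\alpha)$ with score at least $\alpha$ at time $t$ would give a witness of weight at most $\mathcal O(\alpha^{1-r})+c_0\Lambda/2$. This is at most $c_0\Lambda$ once $\Lambda\ge\Lambda_0(r,\delta)$. So on the event of Lemma 7 there is no such predictor, and Lemma 4 gives $\langle h\rangle_t\le(3\alpha)^{r/2}\le\delta/2$ (we may assume $\delta\le1$).

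In every run, the $\mathbb E_t$-expectation of the payoff is $\langle h\rangle_t+\mathcal O(1/n)$. The overall expectation is therefore at most $\delta/2+\mathcal O(1/n)\le\delta$. Finally, average over the shared random string. ■

**Corollary 8** *If $\Lambda\ge\Lambda_0(r,1/4)$ and $T\ge n\Lambda$, every uncoordinated $s$-bit rating system has worst-case expected regret $\Omega(\sqrt{n\Lambda T})$.*

**Proof** Let $T_0=\lfloor cn\Lambda\rfloor$, $B=\lfloor T/T_0\rfloor$ and $\epsilon=1/(8\sqrt B)$. Repeat each of $T_0$ planted rounds $B$ times in a row, multiplying each payoff by an independent sign of mean $\epsilon$. Any remaining rounds have payoff zero. The labeling $\ell$ earns $\epsilon BT_0$ in expectation.

Treat each block as a single round, drawing the noise from the shared random string. The updates then form an $s$-bit rating system for the planted game.

Consider the prediction at a given position in a block. Given $y$, the earlier signs observed in that block are within total variation distance $\frac12\sqrt{(1+\epsilon^2)^B-1}\le\frac18$ of fair coins. If we compute the prediction from fair coins instead, Theorem 1 bounds its expected noiseless payoff by $1/4$. The real prediction thus has expected noiseless payoff at most $1/2$. So the learner earns at most $\epsilon BT_0/2$, and the regret is at least $\epsilon BT_0/2=\Omega(\sqrt{T_0T})$. ■

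### 4.4. A matching system for the planted game

**Proof of Theorem 2** The regret is at most $2$ per round. It therefore suffices to reach, in expected time $\mathcal O(n\Lambda\log^2(nk))$, a state after which every payoff is $1$.

*Solving.* The coordinator waits until all labelings consistent with the history agree on every possible constraint. It then fixes one of them, $\ell^*$.

To bound the wait, consider a labeling $\ell'$, and let $w$ be the number of items on which it differs from $\ell$. If $k=2$, replace $w$ by $\min\{w,n-w\}$. When $w=0$, either $\ell'$ agrees with $\ell$ on every constraint or the first round eliminates it. When $w\ge1$, each round eliminates it with probability $\Omega(w/n)$:

- For $k\ge4$, the labelings differ at $u_1$ with probability $w/n$. In that case $\chi_{a_1}(\ell'(u_1)-\ell(u_1))$ takes each sign with probability at least $1/3$.
- For $k=2$, take the smaller of the agreement and disagreement sets. The tuple contains exactly one of its items with probability $\Omega(w/n)$, and none with probability $\Omega(1)$. One of these two events eliminates $\ell'$.

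At most $2(nk)^w$ labelings have a given $w$. By a union bound, the expected wait is $\mathcal O(n\log(nk))$.

*Seeding.* The record of $u$ stores independent linear equations satisfied by $\ell^*(u)$. This takes at most $b(b+1)\le s$ bits. The prediction for $u$ is any solution of these equations.

Once $\ell^*$ is fixed, each message contains a flag bit and the values of $\ell^*$ on $\lfloor(s-1)/b\rfloor$ items, chosen afresh by the shared random string. A presented item copies its label if it is listed. Put $\rho=\Lambda/(2N)\le1/2$. While fewer than $\rho n=\Lambda\sigma/2$ items know their labels, each round adds one with probability $\Omega(s/(bn))$. Since $\sigma=\mathcal O(s)$, this stage takes $\mathcal O(n\Lambda b)$ rounds in expectation.

*Spreading.* Call a point $(u,a)$ *known* if the record of $u$ determines $\chi_a(\ell^*(u))$. If all but one of the points in a round are known, then $y$ determines the last, and its item stores the new equation. Suppose a fraction $\kappa\ge\rho$ of all points is known. Since $\rho n\ge2r$, a round produces a new equation with probability at least $(1-\kappa)(\kappa/2)^{r-1}$. There are two cases.

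If $\Lambda^{r-1}=kN^{r-2}$, then $\rho^{r-2}=\Theta(k/\Lambda)$. The probability of progress is then $\Omega(\kappa(1-\kappa)k/\Lambda)$. Summing the waiting times over the possible numbers of known points gives $\mathcal O(n\Lambda\log(nk))$.

If $\Lambda^r=N^{r-1}$, then $\rho^{r-1}=\Theta(1/\Lambda)$. When $m$ equations are missing in total, at least $m/b$ items have at least half of their points unknown. The probability of progress is then $\Omega(m/(bn\Lambda))$. Summing over $m\le nb$ gives $\mathcal O(n\Lambda b\log(nb))$. ■

### 4.5. Records of unlimited size

Index matrices by $\mathcal U\times\mathcal L$, and let $P_u$ be the projection onto the coordinates of item $u$. Let $\mathcal K$ be the set of positive semidefinite matrices in which each $k\times k$ block is a probability distribution on $\mathcal L^2$ and each diagonal block is a diagonal matrix. Every labeling gives a rank-one member of $\mathcal K$. Define

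$$\phi_u(M)=\operatorname{tr}(P_u\,M\ln M).$$

On $\mathcal K$ we have $\phi_u\le\ln n$, because $\operatorname{tr}M=n$ implies $M\ln M\preceq M\ln n$. We also have $\phi_u\ge-\ln k$, because $(M\ln M)_{ii}\ge M_{ii}\ln M_{ii}$ by Jensen's inequality.

**Lemma 9** *Each $\phi_u$ is convex on $\mathcal K$. Moreover, suppose $Q=P_uQP_v$ has entries in $[-1,1]$, where $u\ne v$. Then $\phi_u(M)+\phi_v(M)-\frac1k\langle Q,M\rangle^2$ is convex on $\mathcal K$.*

**Proof** Let $M$ be positive definite, let $\Delta$ be symmetric, and put $G=(M+\lambda I)^{-1}$. We have $x\ln x=\int_0^\infty\left(\frac x{1+\lambda}-1+\frac\lambda{x+\lambda}\right)d\lambda$. So the second derivative of $\phi_u$ in direction $\Delta$ is

$$H_u=2\int_0^\infty\lambda\,\|G^{1/2}\Delta GP_u\|_F^2\,d\lambda\ge0.$$

As $\lambda$ runs from $0$ to $\infty$, the matrix $\lambda G$ runs from $0$ to $I$, with derivative $MG^2$. Differentiating $\langle Q,(\lambda G)\Delta(\lambda G)\rangle$ and integrating gives

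$$\langle Q,\Delta\rangle=\int_0^\infty\lambda\left(\langle G^{1/2}\Delta GP_u,\ G^{3/2}MQ^\top\rangle+\langle G^{1/2}\Delta GP_v,\ G^{3/2}MQ\rangle\right)d\lambda.$$

Since $\int_0^\infty\lambda M^2G^3\,d\lambda=M/2$, Cauchy–Schwarz yields

$$|\langle Q,\Delta\rangle|\le\tfrac12\sqrt{H_u\operatorname{tr}(QMQ^\top)}+\tfrac12\sqrt{H_v\operatorname{tr}(Q^\top MQ)}.$$

For $M\in\mathcal K+\epsilon I$, both traces are at most $k'=k+\epsilon k^2$. Hence $\langle Q,\Delta\rangle^2\le\frac{k'}2(H_u+H_v)$. This proves both claims on $\mathcal K+\epsilon I$, with $k'$ in place of $k$. Now let $\epsilon\to0$. ■

**Proof of Theorem 3** For the upper bound, the record of $u$ is a matrix $Y_u$, initially zero. Define

$$\Psi_u(Y)=\max_{M\in\mathcal K}\big(\langle Y,M\rangle-\phi_u(M)\big),\qquad\Psi_{uv}(Y)=\max_{M\in\mathcal K}\big(\langle Y,M\rangle-\phi_u(M)-\phi_v(M)\big).$$

When $\{u,v\}$ is presented, put $Y=Y_u+Y_v$ and find a maximizer $M_t$ for $\Psi_{uv}(Y)$. Predict with the distribution in its $(u,v)$ block. Let $Q_t$ hold the payoff table in that block and be zero elsewhere. The expected payoff is then $\langle Q_t,M_t\rangle$.

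For a step size $\eta>0$, choose new records satisfying

$$Y_u'+Y_v'=Y+\eta Q_t,\qquad\Psi_u(Y_u')+\Psi_v(Y_v')=\Psi_{uv}(Y+\eta Q_t).$$

These exist by Theorem 16.4 of Rockafellar (1970). That theorem says that if the domains of two proper convex functions have intersecting relative interiors, then the conjugate of their sum is the infimal convolution of their conjugates, and the infimum is attained. Here both domains are $\mathcal K$.

By Lemma 9 and the optimality of $M_t$, every $M\in\mathcal K$ satisfies

$$\langle Y,M\rangle-\phi_u(M)-\phi_v(M)\le\Psi_{uv}(Y)-\tfrac1k\langle Q_t,M-M_t\rangle^2.$$

Also $\eta w-w^2/k\le\eta^2k/4$ for all real $w$, and $\Psi_{uv}(Y)\le\Psi_u(Y_u)+\Psi_v(Y_v)$. So the potential $\sum_u\Psi_u(Y_u)$ grows by at most $\eta\langle Q_t,M_t\rangle+\eta^2k/4$ in round $t$.

Initially the potential is at most $n\ln k$. At the end $\sum_uY_u=\eta\sum_tQ_t$, so the potential is at least $\eta\sum_t\langle Q_t,M\rangle-n\ln n$ for every $M\in\mathcal K$. The regret is therefore at most $n\ln(nk)/\eta+\eta kT/4$. The best choice of $\eta$ gives $\sqrt{nkT\ln(nk)}$.

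For the lower bound we use the standard two-query decoder of the Hadamard code. Let $m=\lfloor\log_2n\rfloor$, identify $2^m$ items with $\mathbb F_2^m$, and map the labels onto $\mathbb F_2$. Put $B=\lfloor T/(m2^{m-1})\rfloor\ge1$. Draw independent uniform signs $y_{ij}$ for $1\le i\le m$ and $1\le j\le B$.

In phase $i$, nature goes through the $2^{m-1}$ pairs $\{u,v\}$ that differ only in coordinate $i$, and presents each pair $B$ times. The $j$th presentation of any such pair has payoff $y_{ij}(-1)^{z_u+z_v}$. Any rounds after phase $m$ have payoff zero.

The pairs in a phase are disjoint. So before the $j$th presentation of a pair, its records depend only on the shared random string, the earlier phases and $y_{i1},\dots,y_{i,j-1}$. The learner's expected payoff is thus zero.

On the other hand, choose $w\in\mathbb F_2^m$ so that $(-1)^{w_i}\sum_jy_{ij}\ge0$ for every $i$. The labeling $u\mapsto\langle w,u\rangle$ earns $2^{m-1}\sum_i|\sum_jy_{ij}|$. By Khintchine's inequality, this has expectation at least $m2^{m-1}\sqrt{B/2}=\Omega(\sqrt{n\log(n)T})$. ■
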